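\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\Res}{Res}

\title{Density of Matrix Integrals in the Spin Group Orbit\\
and a Favard Theorem for Skew Orthogonal Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Symmetric and symplectic matrix integrals are tau-functions of the charged BKP
and DKP hierarchies. We prove converse statements. Every BKP (respectively DKP)
solution whose Schur coefficients grow at most exponentially is a locally
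uniform limit of multiples of one fixed symmetric (respectively symplectic)
matrix integral, shifted in the size and in the complex times. For sizes large
compared with the order, the hierarchies generate all polynomial
differential-difference equations of these integrals. Every skew form on
polynomials is the form of a symmetric matrix integral with a complex Schwartz
weight. For real forms with at most factorial growth, and apart from one
degenerate case, a single positivity condition characterizes the differences of
a symmetric form with a real distributional weight and a symplectic form with a
positive measure.
\end{abstract}

\section{Introduction}

Van de Leur \cite{vdL} placed the symmetric and symplectic matrix integrals of
Adler and van Moerbeke \cite{AvM1,AvM2} in the Spin group orbit of a fermionic
vacuum (see also Kakei \cite{Ka}). To fix the notation, let $E\subset\R$ be a
finite union of intervals of positive, possibly infinite, length. Let $V$ be a
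continuous real function on $E$ such that $F=e^VI_E$ is integrable. With
$\xi(t,z)=\sum_{k\ge1}t_kz^k$ and $\Delta_n$ the Vandermonde determinant, the
normalized integrals are
\begin{equation}\label{int}
\begin{aligned}
\tau^{(1)}_n(t)&=\frac1{n!}\int_{\R^n}|\Delta_n(z)|
 \prod_{i=1}^n e^{\xi(t,z_i)}F(z_i)\,dz_i,\\
\tau^{(4)}_{2n}(t)&=\frac1{n!}\int_{\R^n}\Delta_n(z)^4
 \prod_{i=1}^n e^{2\xi(t,z_i)}F(z_i)\,dz_i,
\end{aligned}
\end{equation}
for $n\ge0$, and they are zero for the remaining indices. They are Pfaffians of
the skew forms
\begin{equation}\label{forms}
\langle p,q\rangle_w=\iint p(y)q(z)\sg(z-y)w(y)w(z)\,dy\,dz,\qquad
\omega_\rho(p,q)=\int(pq'-p'q)\,d\rho,
\end{equation}
with $w=F$ and $d\rho=F\,dz$. The first sequence solves the charged BKP
hierarchy of Kac and van de Leur \cite{KvdL}. The second solves its even part,
the DKP hierarchy.

Which solutions arise in this way? For Hermitian matrices the answer is
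classical. The moment matrix is Hankel, so the integrals satisfy the Toda chain
equation $\partial_{t_1}^2\log\tau_n=\tau_{n+1}\tau_{n-1}/\tau_n^2$ in addition
to the modified KP hierarchy. Favard's theorem \cite{Fa} then identifies the
solutions that come from positive measures. One might expect (\ref{int}) to
obey a similar reduction, particularly in the symplectic case, where the moment
matrix is built from a single sequence. We will show that there is no such
reduction uniformly in the size, and that the real matrix integrals are instead
recognized by inequalities.

Our first result is a density theorem (Theorems \ref{T1} and \ref{T4}). Fix
$F$, for instance $F=e^{-z^2}$. Let $(\tau_n)_{n\in\Z}$ be any BKP solution such
that the Schur coefficients of each $\tau_n$ grow at most exponentially. Then
there are constants $c_\nu$, even integers $N_\nu$ and finitely supported
complex vectors $s_\nu$ such that
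\begin{equation}\label{univ}
\tau_n(t)=\lim_{\nu\to\infty}c_\nu\,\tau^{(1)}_{N_\nu+n}(t+s_\nu)
\qquad(n\in\Z),
\end{equation}
locally uniformly in any finite number of times. The same holds for DKP
solutions with $\tau^{(4)}$ in place of $\tau^{(1)}$. So each of the two
integrals is a universal tau-function, in the sense in which Birkhoff's entire
function \cite{Bi} is universal. In particular both approximate every KP
tau-function with this growth.

The second result (Theorem \ref{Teq}) says that the hierarchies are complete.
Consider a polynomial equation in finitely many derivatives of integrals of
sizes near $N$. Its coefficients may depend on $N$ and on finitely many times.
Let $d$ measure its order and its range of sizes, as defined in Section~2. If
the symmetric integrals satisfy it for all real times at which they converge,
and $N\ge2$, then it lies in the ideal generated by the BKP equations. For the
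symplectic integrals and the DKP equations the same is true when $N\ge4d^2$, and
false when $4N\le(d-2)(d-3)$.

The third result is a Favard theorem. Over $\C$ it has no hypotheses: every skew
form on $\C[z]$ is $\langle\cdot,\cdot\rangle_w$ for a complex Schwartz function
$w$ (Theorem \ref{Texact}). Over $\R$ there is a constraint, even for weights
that change sign. If $m(p)=\int pw$, then
\begin{equation}\label{ineq}
\langle p,gp\rangle\le0\qquad\text{whenever $m(p)=0$ and $g$ is a
nondecreasing polynomial.}
\end{equation}
We prove the converse for real skew forms whose moments grow at most
factorially, and real linear functionals $m$ that are not nonzero multiples of a
point evaluation (Theorem \ref{Treal}). Condition (\ref{ineq}) holds if and only
if
\begin{equation}\label{dec}
\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_w-\omega_\rho .
\end{equation}
Here $\rho$ is a positive measure and $w$ is a real distribution with moments
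proportional to $m$, and both decay exponentially. Thus one positivity condition
produces both families of spinors in \cite{vdL}. In Section~7 we deduce criteria
for a sequence of polynomials to be skew orthogonal for a positive measure of
either type.

Earlier work goes from the integrals to the equations. This includes the Pfaff
lattice and its skew orthogonal polynomials \cite{AHvM,AvM2}, the structure of
these polynomials for classical and polynomial potentials \cite{AFNvM,Gh,Wi},
further BKP solutions in enumerative geometry \cite{BCD}, and recent bilinear
identities for higher powers of the Vandermonde determinant \cite{Si}. We know
of no earlier converse. The closest results concern ordinary moments: the
theorems of Hamburger and Favard, and the theorems of Boas \cite{Bo} and Dur\'an
\cite{Du} that every sequence is the moment sequence of a signed weight.

\section{Spinors and the BKP hierarchy}

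We collect what we need from \cite{KvdL,vdL}. Intervals of indices are
understood to consist of integers. For $n\in\Z$ and a partition $\lambda$ let
$S(n,\lambda)=\{\lambda_i+n-i: i\ge1\}$. The Fock space has a basis of
semi-infinite wedges $|S\rangle=e_{s_1}\wedge e_{s_2}\wedge\cdots$, where
$S=\{s_1>s_2>\cdots\}$ is one of these sets. The boson-fermion correspondence
identifies a formal sum $\tau=\sum\pi_S|S\rangle$ with the sequence
\[
\tau_n(t)=\sum_\lambda\pi_{S(n,\lambda)}\,s_\lambda(t),\qquad n\in\Z,
\]
where $s_\lambda$ is the Schur function. Let $\psi^+_j$ be exterior
multiplication by $e_j$, let $\psi^-_j$ be the corresponding contraction, and
let $\psi_0$ act on $\tau_n$ as $-(-1)^n/\sqrt2$. The BKP hierarchy is
\begin{equation}\label{BKP}
\psi_0\tau\otimes\psi_0\tau+\sum_{j\in\Z}
\bigl(\psi^+_j\tau\otimes\psi_j^-\tau+\psi_j^-\tau\otimes\psi^+_j\tau\bigr)
=\tfrac12\,\tau\otimes\tau .
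\end{equation}
Each component is a quadratic equation in finitely many $\pi_S$; we call these
the BKP equations. They are the Hirota equations of \cite{KvdL}, written in the
Schur basis. The DKP equations are obtained by putting $\tau_n=0$ for odd $n$. A
KP tau-function $\tau_0$, with all other $\tau_n$ zero, is a DKP solution.

For even $N$ and $d\ge2$ define the \emph{jet}
\[
J_{N,d}(\tau)=\bigl(\pi_{(-\infty,N)\cup(N+T)}\bigr)_{T\subset[0,d)} .
\]
Its entries are the coefficients of $s_\lambda$ in $\tau_{N+k}$, where
$0\le k\le d$ and $\lambda$ has at most $k$ rows and $d-k$ columns. Any finite
set of Taylor coefficients of the $\tau_n$ is a linear function of one such jet.
The components of (\ref{BKP}) labelled by two sets between $(-\infty,N)$ and
$(-\infty,N+d)$ involve only $J_{N,d}(\tau)$, and they do not depend on $N$. They
define a cone $\mathcal S_d$. Let $\mathcal S_d^+$ be the subcone on which the
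entries with $|T|$ odd vanish. A point of either cone, extended by zero, solves
the whole hierarchy.

Let $m$ be a linear functional and $\langle\cdot,\cdot\rangle$ a skew form on
$\C[z]$, with moments $m_i=m(z^i)$ and $\mu_{ij}=\langle z^i,z^j\rangle$. We call
$(m,\mu)$ \emph{finite} if only finitely many moments are nonzero. For a finite
set $T\subset[0,\infty)$ let $\Pf_T(m,\mu)$ be the Pfaffian of
$(\mu_{ij})_{i,j\in T}$, bordered by a last column $(m_i)_{i\in T}$ if $|T|$ is
odd. For even $|T|$ we also write $\Pf_T(\mu)$.

The following is the classical description of pure spinors \cite{Ch}, together
with Kostant's theorem on the equations of a highest weight orbit
\cite[Chapters 10, 11]{Pr}.

\begin{proposition}\label{Pspin}
The cone $\mathcal S_d$ is the closure of the set of vectors
$c\,(\Pf_T(m,\mu))_{T\subset[0,d)}$, $c\in\C$. The cone $\mathcal S_d^+$ is the
closure of the set of those with $m=0$, and has dimension $1+d(d-1)/2$. The
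ideals of these cones are generated by the BKP and the DKP equations
respectively.
\end{proposition}

The Pfaffian tau-function $\tau[m,\mu]$ has coordinates
$\pi_{(-\infty,0)\cup T}=\Pf_T(m,\mu)$, and all other coordinates zero. By the
minor summation formula \cite{IW},
\begin{equation}\label{Pft}
\tau[m,\mu]_n(t)=\Pf\bigl(\langle z^ie^{\xi(t,z)},z^je^{\xi(t,z)}\rangle
\bigr)_{0\le i,j<n},
\end{equation}
with border $m(z^ie^{\xi(t,z)})$ for odd $n$. By de Bruijn's formulas
\cite{dB,vdL}, $\tau^{(1)}$ belongs to the pair
$(\int\cdot\,F,\langle\cdot,\cdot\rangle_F)$ and $\tau^{(4)}$ to the pair
$(0,\omega_{F\,dz})$.

We regard $\C^K$ as the set of times with $t_k=0$ for $k>K$. The Cauchy identity
and the Cauchy--Schwarz inequality give, for every $R>0$,
\begin{equation}\label{schur}
\sum_\lambda R^{|\lambda|}|s_\lambda(t)|\le
\Bigl(\sum_\lambda4^{-|\lambda|}\Bigr)^{1/2}
\exp\Bigl(\frac12\sum_{k=1}^Kk|t_k|^2(2R)^{2k}\Bigr),\qquad t\in\C^K .
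\end{equation}
Call $\tau$ \emph{tame} if for each $n$ there are $C,R$ with
$|\pi_{S(n,\lambda)}|\le CR^{|\lambda|}$. Polynomial and soliton solutions are
tame. By (\ref{schur}), the Schur series of a tame $\tau_n$ converges absolutely
and locally uniformly on $\C^K$. We may therefore approximate a tame solution by
keeping only the terms in $J_{-N,2N}(\tau)$, with $N$ large and even. Applying
Proposition \ref{Pspin} to this jet, we obtain:

\begin{lemma}\label{Lfin}
Let $\tau$ be a tame BKP solution, $B\subset\C^K$ compact, $r\ge0$ and
$\varepsilon>0$. There are an even $N\ge r$, a constant $c$ and a finite pair
$(m,\mu)$ such that $|c\,\tau[m,\mu]_{N+n}-\tau_n|<\varepsilon$ on $B$ for
$|n|\le r$. For a DKP solution one can take $m=0$.
\end{lemma}

\section{Symmetric matrix integrals}

Let $\mathcal O$ be the space of entire functions. Let $\mathcal A$ be the space
of pairs consisting of a continuous linear functional and a continuous skew form
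on $\mathcal O$, with uniform convergence on bounded subsets of $\mathcal O$. It
contains the finite pairs. For a complex weight $w$ put
$\Phi(w)=(\int\cdot\,w,\langle\cdot,\cdot\rangle_w)$.

We first compute the effect of adding fast oscillations to a weight. The use of
oscillations to produce iterated integrals is borrowed from the theory of
ordinary differential equations and control \cite{KJ}. Let $I$ be a bounded open
interval and let $v,c_1,\dots,c_M\in C_c^\infty(I)$. Choose $a\in C_c^\infty(I)$
equal to $1$ near the supports of the $c_r$. For large $k$ put
\[
w_k=v+\sum_{\ell=1}^M\bigl(a\,e^{\ii\ell kz}+b_\ell\,e^{-\ii\ell kz}\bigr),
\]
where the functions $b_\ell$ solve the Vandermonde system
\begin{equation}\label{vander}
2(-1)^r\sum_{\ell=1}^M(\ii\ell k)^{-r-1}b_\ell=c_r,\qquad r=1,\dots,M .
\end{equation}
The $b_\ell$ are linear combinations of the $c_r$ with coefficients
$O(k^{M+1})$.

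For $\varphi\in C_c^\infty(I)$, real $\theta\to\pm\infty$ and every $R$, partial
integration gives
\begin{equation}\label{parts}
\int\sg(z-y)\varphi(y)e^{\ii\theta y}\,dy
=2e^{\ii\theta z}\sum_{r=0}^R\frac{(-1)^r\varphi^{(r)}(z)}{(\ii\theta)^{r+1}}
+O(|\theta|^{-R-2}),
\end{equation}
uniformly in $z$. Expand $\langle p,q\rangle_{w_k}$ bilinearly. By (\ref{parts})
and further partial integration in $z$, a term whose two frequencies do not add
up to zero decays faster than any power of $k$. For the other terms we use
(\ref{parts}) with $R=M$:
\[
\langle p,q\rangle_{w_k}=\langle p,q\rangle_v+
\sum_{\ell=1}^M\sum_{r=0}^M\frac{2(-1)^r}{(\ii\ell k)^{r+1}}
\int b_\ell\,\bigl(p^{(r)}q-pq^{(r)}\bigr)dz+O(k^{-1}).
\]
The terms with $r=0$ vanish. So (\ref{vander}) gives
\begin{equation}\label{local}
\int pw_k\to\int pv,\qquad
\langle p,q\rangle_{w_k}\to\langle p,q\rangle_v+
\sum_{r=1}^M\int c_r\bigl(p^{(r)}q-pq^{(r)}\bigr)dz .
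\end{equation}
The errors involve finitely many derivatives of $p$ and $q$ on $I$, so the
convergence takes place in $\mathcal A$.

\begin{proposition}\label{Pdense}
For every bounded open interval $I$, the set $\Phi(C_c^\infty(I))$ is dense in
$\mathcal A$.
\end{proposition}

\begin{proof}
Fix $z_0\in I$. Taylor polynomials at $z_0$ converge in $\mathcal O$, uniformly
on bounded sets. Hence every continuous functional is a limit of combinations of
the functionals $p^{(i)}(z_0)$. By mollification it is a limit of functionals
$\int pv$ with $v\in C_c^\infty(I)$.

In the same way every continuous skew form is a limit of sums of forms
$\int c\,(p^{(i)}q^{(j)}-p^{(j)}q^{(i)})\,dz$ with $c\in C_c^\infty(I)$. After
partial integration, such a sum has the shape of the last term of (\ref{local}).
Given a pair in $\mathcal A$, first choose $v$ to approximate its functional.
Then choose the $c_r$ to approximate the difference between its skew form and
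$\langle\cdot,\cdot\rangle_v$, and apply (\ref{local}).
\end{proof}

Next we pass from weights to times. Call a polynomial \emph{admissible} if it
has positive even degree and a negative leading coefficient. Call $s$ admissible
if $\xi(s,z)$ is. The integrals (\ref{int}) and all their formal derivatives
converge at admissible times.

\begin{lemma}\label{Lapp}
Let $I$ be a bounded open interval with closure in $E$, let
$u\in C_c^\infty(I)$, and let $K\ge1$. There are admissible polynomials $P_\nu$,
divisible by $z^{K+1}$, with
\[
\int_\R|e^{P_\nu}F-u|\,e^{|z|^{K+1}}dz\to0 .
\]
If $u\ge0$, they can be taken real.
\end{lemma}

\begin{proof}
Choose $R$ with $I\subset[-R,R]$. Extend the bounded function $u/F$ by zero
outside $I$. In $L^1([-R,R],F\,dz)$ it is a limit of step functions without
zeros, hence of functions $e^h$ with $h$ continuous and $h(0)=0$. By the
Stone--Weierstrass theorem we may replace $h$ by a polynomial $P$ divisible by
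$z^{K+1}$. If $u\ge0$, then $h$ and $P$ can be taken real.

For fixed $P$, the functions $\exp(P-(z/R)^{2\nu}+|z|^{K+1})$ are bounded on
$\R$, uniformly for large $\nu$. By dominated convergence,
$\exp(P-(z/R)^{2\nu})F$ tends to $e^PFI_{[-R,R]}$ in the stated norm.
\end{proof}

\begin{theorem}\label{T1}
Let $\tau$ be a tame solution of the BKP hierarchy, $B\subset\C^K$ compact,
$r\ge0$ and $\varepsilon>0$. There are an even $N\ge r$, a constant $c\in\C$ and
an admissible complex $s$ with $s_1=\dots=s_K=0$ such that
\[
\bigl|c\,\tau^{(1)}_{N+n}(t+s)-\tau_n(t)\bigr|<\varepsilon
\qquad\text{for all }t\in B,\ |n|\le r .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{Lfin} it suffices to approximate finitely many components of
$\tau[m,\mu]$ on $B$, for a finite pair $(m,\mu)$. Formula (\ref{Pft}) evaluates
this pair on a bounded subset of $\mathcal O$. By Proposition \ref{Pdense} we may
therefore replace the pair by $\Phi(u)$, with $u$ as in Lemma \ref{Lapp}. The
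functions $z^ie^{\xi(t,z)}$ that occur are $O(e^{|z|^{K+1}})$, uniformly for
$t\in B$. So we may replace $u$ by $e^{P_\nu}F$ with $\nu$ large. Define $s$ by
$\xi(s,z)=P_\nu(z)$.
\end{proof}

Conversely, any limit (\ref{univ}) that is locally uniform on every $\C^K$
solves the BKP hierarchy, because the Taylor coefficients converge. Complex
shifts are necessary, since $\log\tau_n^{(1)}$ is convex in the real times.

If the weight itself may be chosen, one obtains equality of formal series.

\begin{theorem}\label{Texact}
Let $(m_i)_{i\ge0}$ be any complex sequence and $(\mu_{ij})_{i,j\ge0}$ any
complex skew-symmetric matrix. There is a complex Schwartz function $w$,
supported in $[0,\infty)$, with $\int z^iw\,dz=m_i$ and
$\langle z^i,z^j\rangle_w=\mu_{ij}$ for all $i,j$. Thus every Pfaffian
tau-function $\tau[m,\mu]$ is, as a formal series, a symmetric matrix integral
with a complex weight.
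\end{theorem}

\begin{proof}
Let $G_M$ be the affine space of moments $(m_i,\mu_{ij})_{i,j<M}$, and let
$\Phi_M(w)\in G_M$ be the moments of $w$. If the support of $u$ lies to the left
of that of $v$, then $\Phi_M(u+v)=\Phi_M(u)\Phi_M(v)$ for the group law
\begin{equation}\label{group}
(m,\mu)(\tilde m,\tilde\mu)=
(m_i+\tilde m_i,\ \mu_{ij}+\tilde\mu_{ij}+m_i\tilde m_j-m_j\tilde m_i).
\end{equation}

Consider the Zariski closures of the images under $\Phi_M$ of the
finite-dimensional subspaces of $C_c^\infty(I)$. They form a directed family of
irreducible varieties, so one of them contains all the others. By Proposition
\ref{Pdense} this one is $G_M$. The image of a dominant polynomial map contains
a dense Zariski open set, and the product of two such sets in a connected
algebraic group is the whole group. Using the two halves of $(1,2)$, we conclude
that $\Phi_M:C_c^\infty(1,2)\to G_M$ is onto.

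Suppose $w_M\in C_c^\infty(0,\infty)$ has the required moments with indices
below $M$; we start with $w_0=0$. We obtain $w_{M+1}$ by adding $M+1$
corrections, each supported to the right of all earlier supports. The first has
$m_M$ as its only possibly nonzero moment in $G_{M+1}$, and corrects that
moment. Each of the others has a single possibly nonzero moment $\mu_{iM}$,
$i<M$, and corrects that one. By (\ref{group}) the moments in $G_M$ do not
change.

To construct a correction, take $v\in C_c^\infty(1,2)$ with the desired value of
$\Phi_{M+1}$ and replace it by $\Lambda^{-\alpha}v(z/\Lambda)$. Here
$\alpha=M+1$ for the first correction and $\alpha=(i+M+2)/2$ for the others.
This leaves $\Phi_{M+1}$ unchanged. Since $\alpha>M/2$, large values of
$\Lambda$ put the supports in the required order and give
\[
\sup|z^a\partial_z^b(w_{M+1}-w_M)|\le2^{-M}\qquad(0\le a,b\le M/2).
\]
So $w_M$ converges in the Schwartz space, on which all moments are continuous.
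\end{proof}

\section{Symplectic matrix integrals}

The moments of a symplectic form are
\begin{equation}\label{hank}
\mu_{ij}=(j-i)\,m_{i+j-1},
\end{equation}
where now $m_k=\int z^kd\rho$. There is thus no analogue of Proposition
\ref{Pdense}. We will show that the restriction (\ref{hank}) disappears when one
passes to the skew orthogonal complement of the polynomials of degree less than
$2n$. The reason is that the symplectic form is given by a differentiation and
the symmetric one by an integration. This inverse relation is also the basis of
\cite{AvM2,AFNvM,Wi}.

We work with formal series in descending powers of $z$. We write $\Res$ for the
coefficient of $z^{-1}$ and $(\cdot)_+$ for the polynomial part. Let
\[
u=\sum_{a\in\frac12+\Z}u_az^a=z^{n-\frac12}\bigl(1+O(z^{-1})\bigr),
\]
and define a sequence $m_k$ by
\begin{equation}\label{mom}
u^{-2}=\sum_{k\ge0}m_kz^{-k-1}.
\end{equation}
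Then $m_k=0$ for $k<2n-2$ and $m_{2n-2}=1$. In $\Pf_{[0,2n)}(\mu)$ only the
matching $i\leftrightarrow2n-1-i$ contributes, so
\[
\Pf_{[0,2n)}(\mu)=\kappa_n:=(2n-1)!! .
\]
The form with moments (\ref{hank}) is
\[
\omega(p,q)=\Res u^{-2}(pq'-p'q)=\Res p\,\Theta q,\qquad
\Theta q=2u^{-1}(u^{-1}q)' .
\]
On $\C((z^{-1}))$ the operator $\Theta$ is skew for the residue pairing and
lowers degrees by exactly $2n$. Since the exponents of $u$ are not integers, it
has the inverse $\Theta^{-1}q=\frac12u\,\partial^{-1}(uq)$.

For $i\ge0$ write $\Theta^{-1}z^i=Q_i+\eta_i$, with $Q_i=(\Theta^{-1}z^i)_+$ and
$\eta_i=O(z^{-1})$. Then
\[
\Theta Q_i=z^i-\Theta\eta_i=z^i+O(z^{-2n-1}).
\]
Hence $\omega(p,Q_i)=0$ if $\deg p<2n$. Moreover
\[
\omega(Q_i,Q_j)=-\Res Q_i\,\Theta\eta_j=\Res\eta_j\,\Theta Q_i
=\Res\eta_jz^i=\Res z^i\,\Theta^{-1}z^j .
\]
So on the complement we find a form of symmetric type, with formal weight $u$:

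\begin{lemma}\label{Ldual}
The polynomial $Q_i$ has degree $2n+i$ and is $\omega$-orthogonal to all
polynomials of degree less than $2n$, and
\begin{equation}\label{dual}
\omega(Q_i,Q_j)=\frac12\Res z^iu\,\partial^{-1}(z^ju)
=\frac12\sum_{a+b=-i-j-2}\frac{u_au_b}{b+j+1}.
\end{equation}
\end{lemma}

We now choose $u$ so that (\ref{dual}) becomes a linear system.

\begin{proposition}\label{P4}
Let $d\ge2$, and let $(A_{ij})_{i,j\ge0}$ be skew-symmetric with $A_{ij}=0$
unless $i,j<d$. Let $n\ge2d^2$ and $D=\lfloor n/2d\rfloor$. There is a sequence
$m_k$, vanishing for $k<2n-2$, such that the matrix (\ref{hank}) has the
following property. For every set $S$ of even size with
$[0,2n-D)\subset S\subset[0,2n+D)$,
\begin{equation}\label{match}
\Pf_S(\mu)=\begin{cases}
\kappa_n\Pf_T(A)&\text{if }S=[0,2n)\cup(2n+T),\\
0&\text{if }S\not\supset[0,2n).
\end{cases}
\end{equation}
If $n$ is large enough in terms of $A$ and $d$, then also
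$|m_{2n-2+j}|\le4\cdot2^j$ for all $j\ge0$.
\end{proposition}

\begin{proof}
Put $b_r=n-\frac12-2D(r-1)$ for $1\le r\le d-1$. Note that $b_r>D\ge d$. Take
\[
u=\sum_{r=1}^{d-1}z^{b_r}
+\sum_{r=1}^{d-1}\sum_{k=1}^{2d-3}x_{rk}\,z^{-b_r-k-2}
=z^{n-\frac12}\bigl(1+O(z^{-2D})\bigr),
\]
with unknown $x_{rk}$, and define $m_k$ by (\ref{mom}). For $i<D$ we have
\[
(2n+2i+1)Q_i=z^{2n+i}+(\text{terms of degree}<2n).
\]
By Lemma \ref{Ldual} and a unitriangular change of basis, the first case of
(\ref{match}) follows once
\begin{equation}\label{system}
(2n+2i+1)(2n+2j+1)\,\omega(Q_i,Q_j)=A_{ij},\qquad0\le i<j<D .
\end{equation}

Let $k=i+j$, so that $1\le k\le2D-3$. Two positive exponents of $u$ cannot add
up to $-k-2$. Neither can two negative ones, because $b_r>D$. Since the $b_r$
are $2D$ apart, the only contributing pairs in (\ref{dual}) are
$\{b_r,-b_r-k-2\}$. For $k>2d-3$ both sides of (\ref{system}) therefore vanish.
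For $k\le2d-3$ we get
\[
\omega(Q_i,Q_j)=\frac12\sum_rx_{rk}
\Bigl(\frac1{b_r+j+1}-\frac1{b_r+i+1}\Bigr)
=\frac{i-j}2\sum_{r=1}^{d-1}
\frac{x_{rk}}{(b_r+1+\frac k2)^2-(\frac{j-i}2)^2}.
\]
For fixed $k$ there are at most $d-1$ pairs $i<j$ with $i+j=k$, and they have
distinct values of $j-i$. The coefficient matrix is a Cauchy matrix, so all its
square submatrices are invertible. Hence (\ref{system}) has a solution. The
matrix has bounded size and rational entries of height $n^{O(1)}$. Cramer's rule
gives a solution with $|x_{rk}|\le Cn^C$, where $C$ depends only on $A$ and $d$.

For the second case of (\ref{match}), let $j\in[2n-D,2n)$ be missing from $S$.
The index $i=2n-1-j<D$ lies in $S$. For $s\in S$ we have
$\mu_{is}=(s-i)m_{2n-2+(s-j)}$, with $s-j\ne0$ and $s-j<2D$. Since
$u^{-2}=z^{1-2n}(1+O(z^{-2D}))$, all these entries vanish. So the Pfaffian is
zero.

Finally, $z^{\frac12-n}u-1$ is a sum of a bounded number of powers $z^{-l}$,
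$l\ge2D$, with coefficients at most $Cn^C$. For large $n$ it is at most
$\frac12$ in modulus on $|z|\ge2$. Cauchy's estimate for $z^{2n-1}u^{-2}$ gives
the bound on the $m_k$.
\end{proof}

\begin{theorem}\label{T4}
Let $\tau$ be a tame solution of the DKP hierarchy, $B\subset\C^K$ compact,
$r\ge0$ and $\varepsilon>0$. There are an even $N\ge r$, a constant $c\in\C$ and
an admissible complex $s$ with $s_1=\dots=s_K=0$ such that
\[
\bigl|c\,\tau^{(4)}_{N+n}(t+s)-\tau_n(t)\bigr|<\varepsilon
\qquad\text{for all }t\in B,\ |n|\le r .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{Lfin} we may assume that $\tau=\tau[0,A]$, with $A$ as in
Proposition \ref{P4}. Let $\mu^{[n]}$ be the matrix constructed there. We claim
that for each fixed $k\in\Z$
\begin{equation}\label{conv4}
\kappa_n^{-1}\tau[0,\mu^{[n]}]_{2n+2k}\longrightarrow\tau[0,A]_{2k}
\qquad(n\to\infty),
\end{equation}
uniformly on $B$. The right-hand side is a polynomial. By (\ref{match}) the
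coefficients of $s_\lambda$ on both sides agree for $|\lambda|\le D-2|k|$. It
remains to bound the other coefficients on the left.

Put $n'=n+k$. A nonzero coefficient is $\kappa_n^{-1}\Pf_S(\mu^{[n]})$, where
$S$ has $2n'$ elements with sum $|\lambda|+n'(2n'-1)$. In a matching that
contributes to this Pfaffian, each pair $\{i,j\}$ has a nonnegative excess
$l=i+j-(2n-1)$, and
\[
|\mu^{[n]}_{ij}|\le(2n+l)\,4\cdot2^l\le8n\cdot4^l .
\]
The excesses add up to $e=|\lambda|+2kn'$. A matching is determined by the list
of its excesses, ordered by the smaller elements of the pairs. So there are at
most $2^{e+n'}$ contributing matchings. As $\kappa_n\ge n!$,
\[
\kappa_n^{-1}|\Pf_S(\mu^{[n]})|\le\frac{(16n)^{n+k}\,8^e}{n!}
\le C_k^n\,8^{|\lambda|}.
\]
For $R>8$ the terms with $|\lambda|>D-2|k|$ thus contribute at most
\[
C_k^n\,(8/R)^{D-2|k|}\sum_\lambda R^{|\lambda|}|s_\lambda(t)| .
\]
We have $D\sim n/2d$. By (\ref{schur}), this tends to zero uniformly on $B$ if
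$R$ is fixed large enough. This proves (\ref{conv4}).

Now fix a large $n$. The sequence $m_k$ grows at most exponentially, so it
defines a continuous functional $m$ on $\mathcal O$. The entries in (\ref{Pft})
are $(j-i)\,m(z^{i+j-1}e^{2\xi(t,z)})$. By Proposition \ref{Pdense} and Lemma
\ref{Lapp}, finitely many of them can be approximated uniformly on $B$ by
replacing $m$ with integration against $e^{P_\nu}F$. Define $s$ by
$2\xi(s,z)=P_\nu(z)$.
\end{proof}

\section{Consequences for differential equations}

For admissible $s$ let $J_{N,d}(\tau;s)$ be the jet of the formal series
$\tau(t+s)$. Its entries are derivatives of $\tau_N,\dots,\tau_{N+d}$ at $s$. A
polynomial equation between finitely many derivatives of
$\tau_n,\tau_{n\pm1},\dots$ can therefore be written as
$\mathcal E(J_{N,d}(\tau;s))=0$. Here $d$ and $|N-n|$ are bounded in terms of the
derivatives and shifts that occur. In the next theorem $N$ and $s_1,\dots,s_K$
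are fixed, so the coefficients of $\mathcal E$ may depend on them arbitrarily.

\begin{theorem}\label{Teq}
Let $N\ge2$ be even and $d\ge2$, and fix real numbers $s_1,\dots,s_K$. Let $s$
run over the real admissible vectors with these first entries.
\begin{enumerate}
\item[\rm(1)] A polynomial that vanishes on all $J_{N,d}(\tau^{(1)};s)$ lies in
the ideal generated by the BKP equations.
\item[\rm(2)] If $N\ge4d^2$, a polynomial in the even coordinates that vanishes
on all $J_{N,d}(\tau^{(4)};s)$ lies in the ideal generated by the DKP equations.
\item[\rm(3)] If $4N\le(d-2)(d-3)$, the conclusion of {\rm(2)} is false.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal P$ be a polynomial on $G_M$ that vanishes on all
$\Phi_M(e^{\xi(s,z)}F)$. Let $u\in C_c^\infty(I)$ be nonnegative, with $I$ as in
Lemma \ref{Lapp}. Applying that lemma to $u\exp(-\sum_{k\le K}s_kz^k)$, we get
$\mathcal P(\Phi_M(u))=0$. This expression is polynomial in $u$, and the
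nonnegative functions form a convex cone spanning $C_c^\infty(I)$. So it
vanishes for all complex $u$, and $\mathcal P=0$ by Proposition \ref{Pdense}.
The same argument applies to the weights $e^{2\xi(s,z)}F$.

In case (1), the given polynomial therefore vanishes on $J_{N,d}(\tau[m,\mu])$
for every pair $(m,\mu)$. Take $m_i=0$ for $i<N$, and take $\mu$ block diagonal
with a block of Pfaffian $c$ on $[0,N)$. We obtain all the vectors
$c\,(\Pf_T)_T$ of Proposition \ref{Pspin}, which proves (1).

In case (2), the polynomial vanishes on the jets of all matrices (\ref{hank}).
By Proposition \ref{P4} with $2n=N$, these include $\kappa_n(\Pf_T(A))_T$ for
every $A$. Apply that proposition to $A/\gamma$ and multiply the resulting
sequence $m_k$ by $\gamma\ne0$. This gives $\gamma^n\kappa_n(\Pf_T(A))_T$. So the
polynomial vanishes on $\mathcal S_d^+$, and Proposition \ref{Pspin} applies.

For (3), the jet of (\ref{hank}) is a polynomial function of the $2N+2d-3$
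numbers $m_0,\dots,m_{2N+2d-4}$. If $4N\le(d-2)(d-3)$, this number is less than
$\dim\mathcal S_d^+$. So some polynomial vanishes on all these jets but not on
$\mathcal S_d^+$.
\end{proof}

The Virasoro constraints of \cite{AvM1,vdL} are consistent with this theorem.
They contain infinitely many time derivatives, and they become finite only when
almost all times are set equal to zero.

\section{Real weights}

In this section all polynomials, forms and weights are real. We first specify
the class of weights. Let $\mathcal W$ be the space of distributions
$w=f_0+f_1'$ such that $e^{\delta|x|}f_0$ and $e^{\delta|x|}f_1$ lie in $L^2(\R)$
for some $\delta>0$. It contains every signed measure with an exponential moment,
that is, with $\int e^{\delta|x|}d|w|<\infty$ for some $\delta>0$.

Suppose that $h$ and $h'$ lie in $L^2(e^{-\varepsilon|x|}dx)$ for all
$\varepsilon>0$. We put $\int hw=\int(hf_0-h'f_1)\,dx$. Cutting off and
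mollifying $h$ shows that this does not depend on the choice of $f_0,f_1$. For a
polynomial $p$, the function
\[
U_p(x)=p(x)f_1(x)+\int_{-\infty}^x(pf_0-p'f_1)\,dy
\]
is the primitive of $pw$ that is square integrable near $-\infty$. Since
$(qU_p-pU_q)'=q'U_p-p'U_q$, we may define
\[
\langle p,q\rangle_w=\int(qU_p-pU_q)\,w .
\]
For a measure $w$ this agrees with (\ref{forms}), where $\sg0=0$.

If $\int pw=0$, then $U_p$ decays exponentially in the $L^2$ sense at both ends.
Using $pw=U_p'$ and $(gU_p-U_{gp})'=g'U_p$, we find for every polynomial $g$
\begin{equation}\label{energy}
\langle p,gp\rangle_w=-\int g'U_p^2\,dx,\qquad
\omega_\rho(p,gp)=\int g'p^2\,d\rho .
\end{equation}
This explains (\ref{ineq}). The growth condition that we need is
\begin{equation}\label{growth}
\text{for each $i$ there are $C,R$ with }|\mu_{ij}|\le CR^jj!\text{ for all }j .
\end{equation}

\begin{theorem}\label{Treal}
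Let $\langle\cdot,\cdot\rangle$ be a skew form on $\R[z]$. Let $m$ be a linear
functional on $\R[z]$ that is not a nonzero multiple of a point evaluation. The
following are equivalent.
\begin{enumerate}
\item[\rm(a)] The form satisfies (\ref{growth}), and $\langle p,gp\rangle\le0$
for all $p$ with $m(p)=0$ and all polynomials $g$ that are nondecreasing
on~$\R$.
\item[\rm(b)] There are $w\in\mathcal W$, a number $\gamma\ge0$ and a positive
measure $\rho$ with an exponential moment such that
\[
\langle p,q\rangle=\langle p,q\rangle_w-\omega_\rho(p,q),\qquad
\int pw=\gamma\,m(p)\qquad(p,q\in\R[z]).
\]
\end{enumerate}
The pair $(w,\rho)$ in {\rm(b)} is unique. Either of its members may be zero.
\end{theorem}

The proof constructs a weight with values in a Hilbert space, by a moving frame
as in the Frenet theory of curves, and then shows that this weight is scalar.
The shape of the answer was suggested by Liv\v sic's theorem \cite{GK}, which
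identifies a simple Volterra operator with one-dimensional imaginary part with
an integration operator. We do not use that theorem.

\begin{proof}
Assume (b). The inequality follows from (\ref{energy}). Condition (\ref{growth})
holds because the $L^1$ and $L^2$ norms of $x^jf_0$ and $x^jf_1$, and the
moments of $\rho$, are $O(R^jj!)$.

Now assume (a), and let $H=\ker m$. The polynomials in $H$ have no common real
zero, by the assumption on $m$. They have no common non-real zero, since $H$ has
codimension at most one. So there are a basis $p_1,p_2,\dots$ of $H$ and finitely
many polynomials $\alpha_i$ with
\begin{equation}\label{bezout}
\sum_i\alpha_ip_i=1 .
\end{equation}
We will use the following fact several times. A finite sum of derivatives of
signed measures with exponential moments has a Fourier transform that is
analytic in a strip. It is therefore zero if all its moments are zero.

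\medskip\noindent
\emph{Step 1: a matrix of measures.}
For $p\in H$ the functional $g'\mapsto-\langle p,gp\rangle$ is well defined, and
it is nonnegative on nonnegative polynomials. By Hamburger's theorem it is given
by a positive measure. By (\ref{growth}) this measure has an exponential moment.
Polarization and uniqueness give signed measures $M_{p,q}$, symmetric and
bilinear in $p,q\in H$, with $M_{p,p}\ge0$ and
\begin{equation}\label{M}
\int g'\,dM_{p,q}=-\tfrac12\bigl(\langle p,gq\rangle+\langle q,gp\rangle\bigr)
=-\tfrac12\,\mu\Bigl(p(y)q(z)\int_y^zg'(x)\,dx\Bigr).
\end{equation}
Here $\mu$ is the functional on $\R[y,z]$ with $\mu(y^iz^j)=\mu_{ij}$.

Fix $k$ so large that $p_1,\dots,p_k$ include the polynomials in (\ref{bezout}),
and $k\ge2$. Put $\mathbf p=(p_1,\dots,p_k)^T$ and $M=(M_{p_i,p_j})_{i,j\le k}$.
We claim that for smooth vector functions $a,b$ with
$a\cdot\mathbf p=b\cdot\mathbf p=0$,
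\begin{equation}\label{leibniz}
(a^TMb)'=(a')^TMb+a^TMb'
\end{equation}
as distributions.

Suppose first that $a$ and $b$ are polynomial. By (\ref{M}), the right-hand side
minus the left-hand side takes on a polynomial $f$ the value
\[
-\tfrac12\,\mu\Bigl(\int_y^z\partial_x
\bigl[f(x)\,(a(x)\cdot\mathbf p(y))\,(b(x)\cdot\mathbf p(z))\bigr]dx\Bigr).
\]
The bracket vanishes at $x=y$ and at $x=z$. So all moments are zero, and
(\ref{leibniz}) follows. A general $a$ is a combination, with smooth
coefficients, of the polynomial vectors $p_je_i-p_ie_j$, where the $e_i$ are the
standard basis vectors of $\R^k$. Indeed
$a=|\mathbf p|^{-2}\sum_{i,j}a_ip_j(p_je_i-p_ie_j)$. The Leibniz rule then gives
(\ref{leibniz}) in general.

\medskip\noindent
\emph{Step 2: a moving frame.}
Let $A(x)$ be a smooth $k\times(k-1)$ matrix whose columns form a basis of
$\mathbf p(x)^\perp$. Write $M=G\,dx+M_{\rm s}$ with $M_{\rm s}$ singular. Both
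parts are positive semidefinite. By (\ref{leibniz}) the derivative of $A^TMA$ is
a locally finite measure, so $A^TMA$ has a density. Hence $A^TM_{\rm s}A=0$, and
therefore $M_{\rm s}A=0$. It follows that
\[
\varphi=A^TGA,\qquad\chi=A^TGA'
\]
satisfy $\varphi'=\chi+\chi^T$. In particular we may take $\varphi$ locally
absolutely continuous.

For $0<\varepsilon<1$ put $\varphi_\varepsilon=\varphi+\varepsilon\,\mathrm{Id}$,
and solve the linear equation
\[
W_\varepsilon'=W_\varepsilon\varphi_\varepsilon^{-1}\chi,\qquad
W_\varepsilon(0)=\varphi_\varepsilon(0)^{1/2}.
\]
Both $W_\varepsilon^TW_\varepsilon$ and $\varphi_\varepsilon$ solve
$X'=\chi^T\varphi_\varepsilon^{-1}X+X\varphi_\varepsilon^{-1}\chi$ with the same
initial value, so they are equal. The matrix
$U_\varepsilon=W_\varepsilon\varphi_\varepsilon^{-1}A^TG$ then satisfies
\[
U_\varepsilon A'=W_\varepsilon',\qquad
\|U_\varepsilon A-W_\varepsilon\|\le\sqrt\varepsilon,\qquad
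U_\varepsilon^TU_\varepsilon=GA\varphi_\varepsilon^{-1}A^TG\le G .
\]
The last inequality is $Z(Z^TZ+\varepsilon)^{-1}Z^T\le\mathrm{Id}$ for
$Z=G^{1/2}A$.

Thus $U_\varepsilon$ is bounded in $L^2$, and $W_\varepsilon$ is bounded in
$H^1_{\rm loc}$. Along a sequence $\varepsilon\to0$ we have $U_\varepsilon\to U$
weakly and $W_\varepsilon\to W$ locally uniformly. The condition $U^TU\le G$ is
closed and convex in $L^2$, so it passes to the limit. We obtain
\[
UA=W,\qquad UA'=W',\qquad W^TW=\varphi,\qquad U^TU\le G .
\]
In particular $U'A=0$. Also $|Ua|^2dx=a^TMa$ whenever $a\cdot\mathbf p=0$.

Denote the columns of $U$ by $U_{p_1},\dots,U_{p_k}$ and extend linearly. For
$p,q$ in the span of $p_1,\dots,p_k$, these $\R^{k-1}$-valued functions satisfy
\begin{gather}
qU_p'=pU_q',\qquad|U_p|^2dx\le M_{p,p},\label{rel1}\\
|qU_p-pU_q|^2dx=q^2M_{p,p}-2pq\,M_{p,q}+p^2M_{q,q}.\label{rel2}
\end{gather}

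\medskip\noindent
\emph{Step 3: the limit $k\to\infty$.}
Write $U^k_p$ for the functions just constructed, and put
$Y^k_{ij}=p_jU^k_{p_i}-p_iU^k_{p_j}$. Put $Y_{ij}^k=0$ if $i>k$ or $j>k$. By
(\ref{rel1}) the derivative of $Y^k_{ij}$ is $p_j'U^k_{p_i}-p_i'U^k_{p_j}$. So
for fixed $i,j$ the functions $Y^k_{ij}$ are bounded in $H^1(\R)$, uniformly
in $k$.

Enumerate the triples $(i,j,x)$ with $x$ rational. For each $k$, use the
Gram--Schmidt process to embed $\R^{k-1}$ isometrically in $\ell^2$, in such a
way that the vector $Y^k_{ij}(x)$ of the $l$-th triple lies in the span of the
first $l$ basis vectors, for every $l$. Along a diagonal subsequence all these
vectors converge in norm, and all $U^k_{p_i}$ converge weakly in
$L^2(\R;\ell^2)$. By equicontinuity each $Y^k_{ij}$ converges in norm, locally
uniformly.

The weak limits $U_p\in L^2(\R;\ell^2)$ depend linearly on $p\in H$. They satisfy
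(\ref{rel1}), and they satisfy (\ref{rel2}) for all pairs of basis elements.

\medskip\noindent
\emph{Step 4: the measure and the weight.}
The measures $R_{p,q}=M_{p,q}-U_p\cdot U_q\,dx$ form a positive semidefinite
matrix. By (\ref{rel2}) the vectors $p_je_i-p_ie_j$ are null vectors for it.
Hence $qR_{p,r}=pR_{q,r}$ for all $p,q,r\in H$. Define
\[
\rho=\sum_{i,j}\alpha_i\alpha_jR_{p_i,p_j},\qquad
w=\sum_i\alpha_iU_{p_i}' .
\]
Then $\rho$ is a positive measure with an exponential moment, and $w$ belongs to
the $\ell^2$-valued version of $\mathcal W$. By (\ref{bezout}) and (\ref{rel1}),
\begin{equation}\label{Mdec}
U_p'=pw,\qquad M_{p,q}=U_p\cdot U_q\,dx+pq\,\rho\qquad(p,q\in H).
\end{equation}

For $p\in H$ we get $\int pw=\int U_p'=0$. So there is a vector $v\in\ell^2$ with
$\int qw=m(q)v$ for all polynomials $q$; we take $v=0$ if $m=0$. Every component
of $w$ orthogonal to $v$ has vanishing moments, and is therefore zero. Thus $w$
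and all $U_p$ take their values in $\R v$. We identify them with scalars. Then
$w\in\mathcal W$ and $\int qw=\gamma\,m(q)$ with $\gamma=|v|$.

\medskip\noindent
\emph{Step 5: recovery of the form.}
Let $\sigma=\langle\cdot,\cdot\rangle-\langle\cdot,\cdot\rangle_w+\omega_\rho$.
By (\ref{energy}), (\ref{M}) and (\ref{Mdec}), $\sigma(p,gp)=0$ for all $p\in H$
and all polynomials $g$. Polarization gives
\[
\sigma(p,gq)=-\sigma(q,gp)\qquad(p,q\in H).
\]
For fixed $g$, the trilinear form $\sigma(p,gqr)$ on $H^3$ is therefore skew in
$p,q$ and symmetric in $q,r$. Such a form is zero. By (\ref{bezout}) the products
$gqr$ span $\R[z]$, so $H$ lies in the radical of $\sigma$. A skew form whose
radical has codimension at most one is zero. This proves (b).

\medskip\noindent
\emph{Step 6: uniqueness.}
Let $(w,\rho)$ and $(\tilde w,\tilde\rho)$ both satisfy (b). The moments of both
weights are nonnegative multiples of $m$, so we may assume that $\tilde w=cw$
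with $0\le c\le1$. The measures $M_{p,q}$ are determined by the form, and
(\ref{Mdec}) holds for both pairs. Hence $(1-c^2)(qU_p-pU_q)^2=0$ for $p,q\in H$.

If $c<1$, then $qU_p=pU_q$, and differentiation gives $q'U_p=p'U_q$. For
independent $p,q$ the Wronskian is a nonzero polynomial, so $U_p=0$. By
(\ref{bezout}) it follows that $w=0$. In either case $w=\tilde w$. Then
(\ref{Mdec}) gives $\rho=\tilde\rho$.
\end{proof}

Let $\psi^+(z)=\sum_jz^j\psi^+_j$ and $Y(z)=\partial_z\psi^+(z)\,\psi^+(z)$. In the
Fock space, statement (b) reads
\[
\tau[\gamma m,\mu]=\exp\Bigl(-\int Y(z)\,d\rho(z)\Bigr)\,\tau[\Phi(w)] .
\]
This is the product of the symplectic and the symmetric group elements of
\cite{vdL}, applied to the vacuum. With the opposite sign of $\rho$, such a
product is the partition function of the two-charge ensemble of \cite{RSX}.

The sign found here has a simple origin. For real $a\in C_c^\infty(\R)$ let
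$w_k=\sqrt2\,(a(x)\sin kx)'$. The definition of $\langle\cdot,\cdot\rangle_w$ and
the Riemann--Lebesgue lemma give
$\langle p,q\rangle_{w_k}\to-\int(pq'-p'q)a^2dx$. So the symplectic term is what
remains of a rapidly oscillating real weight.

Both hypotheses of the theorem play a role. If $m(p)=p(x_0)$, the inequality
holds for the form $p(x_0)\ell(q)-q(x_0)\ell(p)$ with any functional $\ell$. If
$w\ne0$ is a real Schwartz function with vanishing moments, then
$\langle\cdot,\cdot\rangle_w$ satisfies the inequality with $m=0$, but it is not
of the form $-\omega_\rho$. Indeed, the total mass of the right-hand side of
(\ref{rel2}) is determined by the form. For $p=1$, $q=z$ it is zero for
$-\omega_\rho$, and positive for $\langle\cdot,\cdot\rangle_w$ because
$(xU_1-U_z)''=w$.

\section{Skew orthogonal polynomials}

Let $Q_0,Q_1,\dots$ be any monic polynomials with $\deg Q_n=n$, and let
$h_0,h_1,\dots$ be any nonzero numbers. There is exactly one skew form with
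\[
\langle Q_{2i},Q_{2j+1}\rangle=h_i\delta_{ij},\qquad
\langle Q_{2i},Q_{2j}\rangle=\langle Q_{2i+1},Q_{2j+1}\rangle=0 .
\]
Let $\Omega$ be its Gram matrix in the basis $Q=(Q_0,Q_1,\dots)^T$. Let $L$ be
the Lax matrix of the Pfaff lattice \cite{AHvM} in this basis, so that $zQ=LQ$.
For $p=c^TQ$ one has $\langle p,gp\rangle=c^T\Omega\,g(L)^Tc$. The inequalities
below are thus conditions on $L$ and the $h_i$. They take the place of
tridiagonality and positivity in Favard's theorem.

\begin{corollary}
\begin{enumerate}
\item[\rm(1)] For all complex $Q_n$ and $h_n$ as above, the form is
$\langle\cdot,\cdot\rangle_w$ for a complex Schwartz function $w$.
\end{enumerate}
Now assume that the $Q_n$ and $h_n$ are real and that (\ref{growth}) holds.
\begin{enumerate}
\item[\rm(2)] The form is $\omega_\rho$ for a positive measure $\rho$ with an
exponential moment if and only if $\langle p,gp\rangle\ge0$ for all polynomials
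$p$ and all nondecreasing polynomials $g$.
\item[\rm(3)] The form is $\langle\cdot,\cdot\rangle_w$ for a positive measure
$w$ with infinite support and an exponential moment if and only if the following
two conditions hold. First, (\ref{ineq}) holds for some $m$ with $m(p^2)>0$ for
all $p\ne0$. Second, $\langle p^2,zp^2\rangle\ge0$ for all $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) is Theorem \ref{Texact}. Part (2) is Theorem \ref{Treal} for the form
$-\langle\cdot,\cdot\rangle$ and $m=0$, since then $w=0$.

In (3), necessity follows from (\ref{energy}) and from
\[
\langle f,zf\rangle_w=\frac12\iint|y-z|f(y)f(z)\,dw(y)\,dw(z).
\]
For sufficiency take $w$ and $\rho$ from Theorem \ref{Treal}. The moments
$\gamma m_k$ of $w$ are $O(R^kk!)$. By Hamburger's theorem they are also the
moments of a positive measure. That measure has an exponential moment, so it
equals $w$.

The second condition now says that
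\[
\int p^4\,d\rho\le\frac12\iint|y-z|\,p(y)^2p(z)^2\,dw(y)\,dw(z).
\]
The measure $\rho+(1+|z|)w$ has an exponential moment, so the polynomials are
dense in its $L^4$ space. Letting $p$ tend to the indicator function of a bounded
interval $J$, we get $\rho(J)\le\frac12|J|\,w(J)^2$. Summing over a partition of
$\R$ into intervals of length $\delta$ gives $\rho(\R)\le\frac12\delta\,w(\R)^2$.
Hence $\rho=0$.
\end{proof}

\end{document}
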